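\documentclass[a4paper,12pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Par}{\mathrm{Parity}}

\title{Almost-sure parity for annealed policies in POMDPs is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Partially observable Markov decision processes (POMDPs) model an agent that controls a random system without seeing its state.
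Asadi, Chatterjee, Saona and Shafiee showed that limit-sure winning under memoryless policies is witnessed by rank policies, which play each action with probability proportional to a power of a small constant $\eps$.
We ask what these policies achieve when $\eps$ tends to zero during the play.
Such annealed policies can satisfy a parity objective almost surely even when every finite-memory policy satisfies it with probability zero.
We prove that almost-sure, positive and limit-sure winning are NP-complete for them, whereas all three are undecidable for general policies.
Moreover, in a POMDP with $n$ states, powers of $1/t$ can replace every schedule in which all ratios of monomials of degree at most $2n$ in the action weights are eventually monotone.
If $2n$ is lowered to any computable bound in $o(n)$, the three problems become undecidable.
\end{abstract}

\section{Introduction}

\paragraph{POMDPs and parity objectives.}
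In a POMDP, a controller chooses actions, the state moves at random, and the controller sees only an observation of the state.
Parity objectives express the $\omega$-regular requirements on such a system, for example ``succeed infinitely often and fail only finitely often''.
The qualitative problems ask whether the objective can be met with probability one (almost-sure), with nonzero probability (positive), or with probability as close to one as desired (limit-sure).

\paragraph{Previous results.}
All three problems are undecidable~\cite{BGB,GO}.
Decidability has been recovered by restricting the model, as in revealing POMDPs~\cite{Belly,ACLS}, or by restricting the policies.
Under finite-memory policies, almost-sure and positive parity are EXPTIME-complete~\cite{CCT}.
Under memoryless policies, Asadi, Chatterjee, Saona and Shafiee~\cite{ACSS} proved that the limit-sure problem is NP-complete.
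Their witnesses are \emph{rank policies}, in which an action of rank $r$ has weight $\eps^r$.

\paragraph{Annealed policies.}
A rank policy keeps $\eps$ fixed throughout a play, and its limit at $\eps=0$ may be worthless.
We study what happens when the limit is taken during the play, so that an action of rank $r$ has weight $t^{-r}$ at time $t$.
The controller then needs a clock but no record of the history.
Three questions arise.
Does it gain anything?
Can winning ranks be computed?
Would it gain more from other rates, such as $1/\log t$ for one action and $e^{-t}$ for another?

\paragraph{Our contributions.}
The gain is as large as possible: the winning probability can rise from $0$ under all finite-memory policies to $1$ (Example~\ref{ex}).
To treat other rates, call a schedule of action weights \emph{$D$-tame} if every ratio of two monomials of degree at most $D$ in the weights is eventually monotone.
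For POMDPs with $n$ states, we prove the following; see also Table~\ref{tab}.
\begin{itemize}
\item If a $2n$-tame schedule wins, then so does a schedule $t^{-r}$ with rational ranks of polynomial size. The three qualitative problems are NP-complete (Theorem~\ref{main}).
\item For every computable $D(n)=o(n)$, they are undecidable for $D(n)$-tame schedules (Theorem~\ref{undec}). In particular, monotonicity of the individual weights does not suffice.
\end{itemize}
For reachability objectives, our limit-sure problem coincides with the memoryless problem of~\cite{ACSS} (Remark~\ref{reach}).

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Problem & General policies & $o(n)$-tame & $2n$-tame\\
\hline\hline
Almost-sure & Undecidable & \textbf{Undecidable} & \textbf{NP-complete}\\
Positive & Undecidable & \textbf{Undecidable} & \textbf{NP-complete}\\
Limit-sure & Undecidable & \textbf{Undecidable} & \textbf{NP-complete}\\
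Quantitative & Undecidable & \textbf{Undecidable} & \textbf{Decidable}\\
\hline
\end{tabular}
\caption{Parity objectives in POMDPs with $n$ states, with new results in bold. For schedules, the last two rows refer to the delayed value of Section~\ref{prelim}.}
\label{tab}
\end{table}

\paragraph{Technical contributions.}
A tame schedule induces a time-inhomogeneous Markov chain whose rates need not be powers of a common parameter.
We determine which sets of states can be the set visited infinitely often, by a series test on spanning trees.
We then show that the weights at one sufficiently late time give ranks with the same outcome in every such test.
For undecidability, we hide an arbitrary infinite word in a schedule whose oscillations are invisible to monomials of low degree.

\paragraph{Related works.}
Chains whose transition probabilities are of the order of powers of a single sequence $\eps_t$ are classical in simulated annealing~\cite{Hajek,Tsitsiklis}.
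Connors and Kumar~\cite{CK} analyzed them by balancing weighted crossings of a cut, and Borkar~\cite{Borkar} gave a pathwise version.
The link with stationary distributions is studied in~\cite{DKK}, and the recurrent classes and tail events in~\cite{NP}.
For a single parameter, our description of recurrence is thus essentially known, and the crossing argument in Lemmas~\ref{cut} and~\ref{trap} is adapted from these works.
Eventually monotone classes of rates appear in the ergodicity criteria of~\cite{AF}, and comparability of monomials is used for homogeneous chains in~\cite{LX}.

Our problem is to synthesize a separate rate for each action.
To our knowledge, the recurrence test for all tame schedules, their reduction to ranks, and the decidability threshold at linear degree are new.
From~\cite{ACSS} we take the plan of bounding ranks by Cramer's rule and checking them with minimum spanning trees, as well as the 3-SAT gadget.
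One step of our verifier comes from Brice et al.~\cite{Brice}, who extend rank witnesses to team games.

\section{Preliminaries}\label{prelim}

\paragraph{Notation.}
A nonnegative sequence is \emph{summable} if its sum is finite, and \emph{divergent} otherwise.
We write $a_t\asymp b_t$ if $a_t/b_t$ stays between two positive constants.
For a positive vector $x$ and an integer vector $m$, let $x^m=\prod_i x(i)^{m(i)}$.
Monotonicity is meant in the weak sense.

\paragraph{POMDPs.}
A POMDP $P=(\S,\A,\delta,\Z,o,s_0)$ has finite sets of states, actions and observations $\S,\A,\Z$, rational transition probabilities $\delta(s,a)(s')$, an observation map $o\colon\S\to\Z$, and an initial state $s_0$.
We put $n=|\S|$.
It is \emph{blind} if $|\Z|=1$.
A policy maps each history of observations and actions to a distribution over actions.

\paragraph{Parity objectives.}
Each state has a positive integer priority.
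A nonempty set of states is \emph{even} or \emph{odd} according to its least priority.
Let $\Inf$ be the set of states visited infinitely often, and let $\Par$ be the event that $\Inf$ is even.

\paragraph{Schedules and annealed policies.}
A \emph{support} is a set $X\subseteq\Z\times\A$ in which every observation occurs.
A \emph{weight vector} is an element $x\in(0,1]^X$ with $\max_a x(z,a)=1$ for every $z$.
It defines the memoryless policy that, on observation $z$, plays $a$ with probability proportional to $x(z,a)$, and never uses a pair outside $X$.
A \emph{schedule} is a sequence $(x_t)_{t\ge1}$ of weight vectors with a common support.
Its \emph{annealed policy} uses $x_t$ at time $t$.
We write $\PP_{s,k}$ for the law of the play started in state $s$ at time $k$.

\paragraph{Tame schedules and rank schedules.}
Let
\[
\M_D=\{m^+-m^- : m^+,m^-\in\mathbb{Z}_{\ge0}^X,\ \|m^+\|_1\le D,\ \|m^-\|_1\le D\}.
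\]
A schedule is \emph{$D$-tame} if $t\mapsto x_t^m$ is eventually monotone for every $m\in\M_D$.
It is \emph{tame} if it is $D$-tame for all $D$.
For example, weights given by real formulas built from $t$, constants, arithmetic, $\exp$ and $\log$ are tame~\cite{Hardy}.
A \emph{rank schedule} is a schedule of the form $x_t(z,a)=t^{-r(z,a)}$, where $r\in\mathbb{Q}_{\ge0}^X$ and $\min_a r(z,a)=0$ for every $z$.
Rank schedules are tame.

\paragraph{Winning modes.}
A schedule is \emph{almost-sure winning} if $\PP_{s_0,1}(\Par)=1$, and \emph{positive winning} if $\PP_{s_0,1}(\Par)>0$.
Its \emph{delayed value} is
\[
\limsup_{k\to\infty}\PP_{s_0,k}(\Par),
\]
and it is \emph{limit-sure winning} if this value is $1$.
For a rank schedule, starting at time $k$ means starting from $\eps=1/k$, so this is the counterpart of a rank policy witness.
We do not use the supremum of $\PP_{s_0,1}(\Par)$ over all tame schedules.
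Tameness leaves every finite prefix free, so that supremum encodes the undecidable value~1 problem of Theorem~\ref{valueone}.

\section{Computational Complexity}

We begin with the wait-and-commit example of~\cite{ACSS}, closed into a loop.
That objectives of this kind can require infinite memory is well known~\cite{BGB,CCT}.

\begin{example}[Annealing beats finite memory]\label{ex}
Take a blind POMDP with states $s_0,s_1,\top,\bot$.
Action \emph{wait} moves $s_0$ to $s_0$ or $s_1$ with equal probability and fixes $s_1$.
Action \emph{commit} moves $s_0$ to $\bot$ and $s_1$ to $\top$.
From $\top$ and $\bot$, both actions lead to $s_0$.
The priorities are $1$ at $\bot$, $2$ at $\top$, and $3$ elsewhere.

Every finite-memory policy wins with probability $0$.
Indeed, a string of waits followed by a commit can always lead from $s_0$ to $\bot$, so a recurrent class of the induced finite chain that meets $\top$ also meets $\bot$.

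Now give \emph{wait} weight $1$ and \emph{commit} a nonincreasing weight $\eps_t$.
As we check after Corollary~\ref{char}, this schedule is almost-sure winning exactly when
\[
\sum_t\eps_t=\infty\qquad\text{and}\qquad\sum_t\eps_t^2<\infty.
\]
The winning ranks of \emph{commit} thus form the interval $(1/2,1]$.
Unlike for fixed $\eps$, rescaling the ranks changes the outcome.
\end{example}

Our main results are the following.

\begin{theorem}\label{main}
Fix one of the modes almost-sure, positive and limit-sure.
If a POMDP with $n$ states and a parity objective has a winning $2n$-tame schedule, then it has a winning rank schedule of polynomial bit size.
Deciding whether such a schedule exists is NP-complete.
\end{theorem}

\begin{theorem}\label{undec}
Let $D\colon\mathbb{N}\to\mathbb{N}$ be computable with $D(n)=o(n)$.
No algorithm distinguishes the following cases for blind POMDPs with $n$ states and priorities in $\{1,2,3\}$.
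\begin{enumerate}
\item[(a)] Some $D(n)$-tame schedule satisfies $\PP_{s_0,k}(\Par)=1$ for every $k$.
\item[(b)] Every policy satisfies $\Par$ with probability $0$.
\end{enumerate}
\end{theorem}

Section~\ref{concepts} lists the tools we need.
Sections~\ref{upper} and~\ref{lower} prove the upper and lower bounds, and Section~\ref{ext} gives extensions.

\subsection{Previous Concepts}\label{concepts}

\paragraph{Conditional Borel--Cantelli lemma.}
We use it for bounded increments.

\begin{theorem}[{\cite[Chapter VII]{Doob}}]\label{levy}
Let $(\F_t)$ be a filtration and let $U_t\in[0,1]$ be $\F_{t+1}$-measurable.
Almost surely, $\sum_tU_t=\infty$ if and only if $\sum_t\EE[U_t\mid\F_t]=\infty$.
\end{theorem}

\paragraph{Forests.}
In a directed multigraph, a \emph{forest} with root set $R$ selects one outgoing edge at each vertex outside $R$, without creating a cycle.
It leads every vertex to a unique root.
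A forest with one root is a \emph{tree}.
A forest of minimum total cost with a given root set can be found in polynomial time~\cite{Edmonds}.

\begin{theorem}[{\cite[Chapter 6, Lemma 3.3]{FW}}]\label{forest}
Consider a finite Markov chain in which $R$ is reachable from every state, and let $C\subseteq R$.
Weight each forest with root set $R$ by the product of its transition probabilities.
From state $s$, the probability that the first visit to $R$ lies in $C$ is the fraction of the total weight carried by the forests leading $s$ to $C$.
\end{theorem}

\paragraph{Probabilistic automata.}
The value of a probabilistic finite automaton is the supremum of the acceptance probabilities of finite words.

\begin{theorem}[\cite{GO}]\label{valueone}
It is undecidable whether a probabilistic finite automaton with rational probabilities has value $1$.
\end{theorem}

\subsection{Upper Bound}\label{upper}

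The proof has five steps.
\begin{enumerate}
\item We define flows through spanning trees and compare them with the visits of a play (Lemmas~\ref{balance} and~\ref{cut}).
\item We identify the possible values of $\Inf$ (Lemmas~\ref{necessary} and~\ref{trap}).
\item We compute the delayed value (Lemma~\ref{delay}).
\item We replace the schedule by small rational ranks (Lemma~\ref{ranks}).
\item We check ranks in polynomial time (Lemma~\ref{verify}).
\end{enumerate}

Fix a $2n$-tame schedule with support $X$.
For $m,m'\in\M_n$, the ratio $x_t^m/x_t^{m'}$ is eventually monotone.
This has two consequences.
\begin{itemize}
\item[(T1)] One of the relations $<$, $=$, $>$ holds between $x_t^m$ and $x_t^{m'}$ for all large $t$.
\item[(T2)] If $x_t^m$ is summable and $x_t^{m'}$ is divergent, then $x_t^m/x_t^{m'}$ is eventually nonincreasing and tends to $0$.
\end{itemize}

\paragraph{The graph of the schedule.}
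Let $G$ be the multigraph on $\S$ with an edge $e=(s,a,s')$ whenever $(o(s),a)\in X$ and $\delta(s,a)(s')>0$.
Write $e^-=s$ and $x^e=x(o(s),a)$.
For a forest $g$, write $x^g=\prod_{e\in g}x^e$.
Let $Y_t$ be the state at time $t$, let $E_t$ be the edge taken from it, and let $\F_t$ be generated by the play up to $Y_t$.
If $p$ is the least positive transition probability divided by $|\A|$, then
\begin{equation}\label{step}
p\,x_t^e\,\1[Y_t=e^-]\ \le\ \PP(E_t=e\mid\F_t)\ \le\ x_t^e\,\1[Y_t=e^-].
\end{equation}

\paragraph{Flows.}
Call $C\subseteq\S$ \emph{connected} if it is nonempty and the induced graph $G[C]$ is strongly connected.
Singletons are connected.
For connected $C$ and $s\in C$, let $T_t(s)$ be the maximum of $x_t^g$ over the trees $g$ of $G[C]$ rooted at $s$.
Define
\[
\pi_t(s)=\frac{T_t(s)}{\max_{s'\in C}T_t(s')},
\qquad
f_t(e)=\pi_t(e^-)\,x_t^e\quad\text{for }e^-\in C.
\]
We call $f(e)$ the \emph{flow} of $e$ in $C$.
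It is also defined for edges that leave $C$.
By (T1), each maximum is eventually attained by a fixed tree.
Hence every flow eventually equals $x_t^m$ for a fixed $m\in\M_n$, so (T1) and (T2) apply to flows.
Moreover, some $c\in C$ has $\pi_t(c)=1$ for all large $t$.
We call it a \emph{core} of $C$.

\paragraph{Persistent sets.}
A connected set $C$ is \emph{persistent} if the edges with divergent flow in $C$ all end in $C$ and make $C$ strongly connected.

\medskip
The first lemma says that flows are balanced across every cut.
Its proof applies to any strongly connected multigraph with positive edge weights.

\begin{lemma}\label{balance}
Let $C$ be connected and $\emptyset\ne B\subsetneq C$.
At every time, the largest flow of an edge from $B$ to $C\setminus B$ equals the largest flow of an edge from $C\setminus B$ to $B$.
\end{lemma}

\begin{proof}
Let $e$ go from $B$ to $C\setminus B$, and add it to a tree attaining $T_t(e^-)$.
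This creates a unique cycle.
The cycle passes through $e$, so it contains an edge $e'$ from $C\setminus B$ to $B$.
Deleting $e'$ leaves a tree rooted at the source of $e'$.
Therefore $f_t(e')\ge f_t(e)$.
The other inequality is symmetric.
\end{proof}

A \emph{leading edge} of $B$ is an edge $e$ from $B$ to $C\setminus B$ whose flow is eventually the largest among such edges.
It exists by (T1).
Let $u$ be a positive sequence and $w=u/f(e)$.
By Lemma~\ref{balance}, for all large $t$ and every edge $e'$ from a state $s'\in C\setminus B$ to $B$,
\begin{equation}\label{transfer}
w_t\,x_t^e=\frac{u_t}{\pi_t(e^-)},
\qquad
w_t\,x_t^{e'}\le\frac{u_t}{\pi_t(s')}.
\end{equation}

\paragraph{Regular plays.}
Consider the finitely many sequences $w=\min\{1,u/u'\}$, where $u,u'$ are flows in a common connected set.
They include $w\equiv1$.
A play is \emph{regular} if, for each such $w$ and each edge $e$,
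\[
\sum_tw_t\,\1[E_t=e]=\infty
\iff
\sum_tw_t\,x_t^e\,\1[Y_t=e^-]=\infty.
\]
By \eqref{step} and Theorem~\ref{levy}, almost every play is regular, from any initial state and time.

The next lemma compares the visits of a regular play with the weights $\pi_t$.

\begin{lemma}\label{cut}
Let $C$ be connected, let $u$ be a flow in $C$, and consider a regular play that eventually stays in $C$.
Put
\[
B=\Bigl\{s\in C:\ \sum_t\frac{u_t}{\pi_t(s)}\,\1[Y_t=s]=\infty\Bigr\}.
\]
\begin{enumerate}
\item[(a)] If $u$ is divergent, then $B\ne\emptyset$. If $B=C$, then $u$ is divergent.
\item[(b)] If $\emptyset\ne B\ne C$, then the flow of a leading edge of $B$ is eventually smaller than $u$, and the play moves from $C\setminus B$ to $B$ only finitely often.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof sketch]
The crossings of a cut alternate in direction.
A bounded monotone weight therefore has an infinite sum over the crossings in one direction only if it does so in the other.
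\end{proof}

\begin{proof}
The first claim of (a) follows from $\pi_t\le1$ and the finiteness of $C$.
The second follows by considering a core.

For (b), let $e$ be a leading edge of $B$, and suppose that $u\le f(e)$ eventually.
Then $w=u/f(e)$ is eventually monotone and at most $1$.
Since $e^-\in B$, regularity and \eqref{transfer} give $\sum_tw_t\1[E_t=e]=\infty$.
After the last visit outside $C$, the crossings between $B$ and $C\setminus B$ alternate in direction.
If they occur at times $t_1<t_2<\cdots$, the partial sums of $\sum_j(-1)^jw_{t_j}$ are bounded.
Hence some edge $e'$ from a state $s'\in C\setminus B$ to $B$ satisfies $\sum_tw_t\1[E_t=e']=\infty$.
Regularity and \eqref{transfer} now give $s'\in B$, a contradiction.

By (T1), it follows that $f(e)<u$ eventually.
For every edge $e'$ from $s'\in C\setminus B$ to $B$, Lemma~\ref{balance} then gives $x_t^{e'}\le u_t/\pi_t(s')$ eventually.
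Thus $\sum_tx_t^{e'}\1[Y_t=s']<\infty$, and by regularity $e'$ is taken finitely often.
\end{proof}

\begin{lemma}\label{necessary}
On every regular play, $\Inf$ is persistent.
\end{lemma}

\begin{proof}
Let $C=\Inf$.
The edges taken infinitely often lie inside $C$ and make it strongly connected.
It suffices to show that they are exactly the edges with divergent flow in $C$.

Take $e$ with $e^-\in C$ and apply Lemma~\ref{cut} to $u=f(e)$.
The play crosses every cut of $C$ infinitely often in both directions, so (b) forces $B\in\{\emptyset,C\}$.
By (a), $u$ is divergent if and only if $e^-\in B$.
This last condition reads $\sum_tx_t^e\1[Y_t=e^-]=\infty$.
By regularity, it holds if and only if $e$ is taken infinitely often.
\end{proof}

Conversely, a persistent set traps a play that enters it late.

\begin{lemma}\label{trap}
If $C$ is persistent and $s\in C$, then $\PP_{s,k}(\Inf=C)\to1$ as $k\to\infty$.
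\end{lemma}

\begin{proof}[Proof sketch]
We repeat the crossing argument in expectation.
A bound on the weighted number of visits spreads from a core to all of $C$, and it controls the probability of leaving.
\end{proof}

\begin{proof}
Let $\zeta\le\infty$ be the first time at which the play is outside $C$.
We first show that $\PP_{s,k}(\zeta<\infty)\to0$.
Fix an edge $e_0$ leaving $C$.
Its flow $u$ is summable.
For $y\in C$, put
\[
a_k(y)=\EE_{s,k}\sum_{k\le t<\zeta}\frac{u_t}{\pi_t(y)}\,\1[Y_t=y]\in[0,\infty].
\]
Let $B$ be the set of $y\in C$ for which $a_k(y)$ does not tend to $0$.
A core $c$ is not in $B$, because $a_k(c)\le\sum_{t\ge k}u_t$ for large $k$.

Suppose that $B\ne\emptyset$, and let $e$ be a leading edge of $B$.
Its flow is divergent, since $C$ is persistent.
By (T2), $w=u/f(e)$ is eventually nonincreasing and tends to $0$.
Before time $\zeta$, any two uses of $e$ are separated by a crossing into $B$.
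So, for large $k$,
\[
\sum_{k\le t<\zeta}w_t\1[E_t=e]\ \le\ w_k+\sum_{e'}\sum_{k\le t<\zeta}w_t\1[E_t=e'],
\]
where $e'$ ranges over the edges from $C\setminus B$ to $B$.
Since $\{t<\zeta\}\in\F_t$, taking expectations and using \eqref{step} and \eqref{transfer} gives
\[
p\,a_k(e^-)\le w_k+\sum_{e'}a_k\bigl((e')^-\bigr)\longrightarrow0.
\]
This contradicts $e^-\in B$, so $B=\emptyset$.
By \eqref{step}, the probability that the first exit uses $e_0$ is at most $a_k(e_0^-)$, which tends to $0$.
Summing over $e_0$ proves the first claim.

It remains to show that a regular play that stays in $C$ has $\Inf=C$.
Assume $|C|\ge2$, and apply Lemma~\ref{cut} to the eventually smallest divergent flow $u$ in $C$.
By (a), the set $B$ of that lemma is nonempty.
If $B\ne C$, then a leading edge of $B$ has divergent flow, which is eventually at least $u$, contrary to (b).
Hence $B=C$, and every state of $C$ is visited infinitely often.
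\end{proof}

\begin{corollary}\label{char}
Persistent sets are pairwise disjoint.
Moreover, $\PP_{s_0,1}(\Inf=C)>0$ if and only if $C$ is persistent and reachable from $s_0$ in $G$.
Thus the schedule is almost-sure winning if and only if all reachable persistent sets are even, and positive winning if and only if one of them is even.
\end{corollary}

\begin{proof}
Disjointness follows by applying Lemma~\ref{trap} to a common state, and necessity follows from Lemma~\ref{necessary}.

For sufficiency, note that every state of a persistent set $C$ has an edge into $C$.
This is clear if $|C|\ge2$.
For a singleton, some action eventually has weight $1$, and its edges have divergent flow, so they are loops.
All edges have positive probability at all times.
Hence, if $C$ is reachable, then $\PP_{s_0,1}(Y_k\in C)>0$ for all large $k$.
Lemma~\ref{trap} and the Markov property complete the proof.
\end{proof}

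\paragraph{Back to Example~\ref{ex}.}
In $C=\{s_0,s_1,\top\}$, we have $\pi_t(s_1)=1$ and $\pi_t(s_0)=\pi_t(\top)=\eps_t$.
There is a cycle through the three states with flow $\eps_t$ on each edge, and the only exit has flow $\eps_t^2$.
Under the two stated conditions $C$ is therefore persistent.
It is the only persistent set, since $\{\bot\}$ is not persistent.
If $\sum\eps_t<\infty$, there are almost surely finitely many commits.
If $\sum\eps_t^2=\infty$, the odd set $\S$ is persistent.
In both of these cases the schedule loses.

\medskip
Let $R$ be the union of the persistent sets.
By Lemma~\ref{necessary}, it is reachable from every state.
For a fixed weight vector $x$ with support $X$, let $h(x,s)$ be the probability, under the memoryless policy of $x$ and from state $s$, that the first visit to $R$ lies in an even persistent set.
Theorem~\ref{forest} gives
\begin{equation}\label{hit}
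h(x,s)=\frac{\sum_g\delta(g)\,x^g\,\1[g\text{ leads }s\text{ to an even persistent set}]}{\sum_g\delta(g)\,x^g}.
\end{equation}
Here $g$ ranges over the forests of $G$ with root set $R$, and $\delta(g)$ is the product of $\delta(y,a)(y')$ over its edges $(y,a,y')$.
The normalizing factors of the policy cancel, because every forest uses one edge at each state outside $R$.

\begin{lemma}\label{delay}
The limits $\lim_k\PP_{s_0,k}(\Par)$ and $\lim_th(x_t,s_0)$ exist and are equal.
\end{lemma}

\begin{proof}
Choose a forest $g^*$ for which $x_t^{g^*}$ is eventually maximal, and divide both sums in \eqref{hit} by $x_t^{g^*}$.
The denominator is then at least $\delta(g^*)$.
So $h(x_t,s)$ is a Lipschitz function of the bounded, eventually monotone sequences $x_t^g/x_t^{g^*}$.
It therefore converges, and
\[
\Delta_k=\sum_{t\ge k}\max_s|h(x_{t+1},s)-h(x_t,s)|\longrightarrow0.
\]

Let $\tau$ be the time of the first visit to $R$.
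It is almost surely finite by Lemma~\ref{necessary}.
On $\{t<\tau\}$ we have $\EE[h(x_t,Y_{t+1})\mid\F_t]=h(x_t,Y_t)$.
Telescoping the expectations of $h(x_{t\wedge\tau},Y_{t\wedge\tau})$ and using bounded convergence gives
\[
\bigl|\PP_{s_0,k}(Y_\tau\text{ lies in an even persistent set})-h(x_k,s_0)\bigr|\le\Delta_k.
\]
Finally, $\tau\ge k$.
By Lemma~\ref{trap} and the Markov property, $\Inf$ is the persistent set containing $Y_\tau$ with probability tending to $1$.
\end{proof}

\paragraph{Profiles.}
The \emph{profile} of a $2n$-tame schedule consists of its support and, for each $m\in\M_n$, two items: the eventual relation of $x_t^m$ to $1$, and whether $x_t^m$ is summable.
The first items determine the maximal trees, and the second then determine the divergent flows.
So the profile determines the persistent sets.

\begin{lemma}\label{ranks}
Every $2n$-tame schedule has the same profile as some rank schedule of polynomial bit size.
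This rank schedule wins in every mode in which the original schedule wins.
\end{lemma}

\begin{proof}[Proof sketch]
At a late time, a threshold separates the summable monomials from the divergent ones.
The logarithms of the weights, with this threshold as base, serve as ranks.
\end{proof}

\begin{proof}
Let $L\subseteq\M_n$ be the set of $m$ for which $x_t^m$ is summable.
Note that $0\notin L$.
By (T1) and (T2), there is a time $T$ at which every $x_T^m$ has its eventual relation to $1$, and $x_T^m<x_T^{m'}$ for all $m\in L$ and $m'\in\M_n\setminus L$.
Choose $\theta\in(0,1)$ strictly between these two groups of numbers, and put $r=\log x_T/\log\theta$ coordinatewise.
Then $x_T^m=\theta^{\langle r,m\rangle}$.
So $r$ solves the following system, where $m$ ranges over $\M_n$:
\begin{itemize}
\item $\langle r,m\rangle$ is positive, zero or negative according as $x_t^m$ is eventually less than, equal to or greater than $1$;
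\item $\langle r,m\rangle>1$ if $m\in L$, and $\langle r,m\rangle\le1$ otherwise.
\end{itemize}
The constraints for the unit vectors force $r\ge0$ and $\min_ar(z,a)=0$.
Hence every rational solution defines a rank schedule with the required profile.

To bound its size, write $r=r'/N$.
The system becomes homogeneous in $(r',N)$, with $N>0$.
By scaling, we may require every strict inequality to hold with slack at least $1$.
This gives a nonempty polyhedron in the nonnegative orthant of dimension $|X|+1$, with integer coefficients of absolute value at most $n$.
By Cramer's rule, a vertex has polynomial bit size, regardless of the number of constraints.

By Corollary~\ref{char}, almost-sure and positive winning are preserved.
Suppose that the original schedule is limit-sure winning, and let $g^*$ be as in the proof of Lemma~\ref{delay}.
By that lemma and \eqref{hit}, $x_t^g/x_t^{g^*}\to0$ for every forest $g$ leading $s_0$ to an odd persistent set.
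This ratio is eventually below $1$, so under the rank schedule it is a negative power of $t$.
The same two results show that the rank schedule is limit-sure winning.
\end{proof}

It remains to check given ranks without trying all sets of states.

\begin{lemma}\label{verify}
Given a rank schedule, one can list its persistent sets and decide each of the three winning modes in polynomial time.
\end{lemma}

\begin{proof}[Proof sketch]
For each state $c$, add restarts to $c$ at a rate just below $1/t$.
If $c$ is a core of a persistent set, the flows in that set are unchanged, and they reveal the set.
\end{proof}

\begin{proof}
Every weight and flow now has the form $t^{-\rho}$, and we call $\rho$ its exponent.
A flow is divergent if and only if its exponent is at most $1$.
The exponents of the flows in a given connected set are computed from minimum-cost trees.
Thus persistence of a given set can be tested in polynomial time.

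Let $N$ be a common denominator of the ranks, and let $\lambda=1+1/(2N)$.
For a state $c$, form a graph $H$ by restricting $G$ to the states reachable from $c$ and adding, from each of them, a \emph{restart} edge to $c$ of weight $t^{-\lambda}$.
This graph is strongly connected, so flows are defined in it.
Let $C_c$ be the set of states reachable from $c$ along edges of $G$ whose flow in $H$ has exponent at most $1$.
We claim that $C_c=C$ whenever $c$ is a core of a persistent set $C$.
It then suffices to test the $n$ sets $C_c$.

Let $\rho_H(s)$ and $\rho_C(s)$ be the exponents of $\pi_t(s)$ in $H$ and in $C$.
Let $\gamma$ be the maximum of $\rho_H-\rho_C$ over $C$, and let $B\subseteq C$ be the set where it is attained.
Suppose that $B\ne C$.
By Lemma~\ref{balance}, the least exponent of a flow in $C$ between $B$ and $C\setminus B$ is the same number $\varphi$ in both directions.
By persistence, $\varphi\le1$.
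In $H$, every edge leaving $B$ has flow exponent at least $\gamma+\varphi$: this is immediate for edges of $G$ into $C\setminus B$, and exits from $C$ and restarts have exponent above $\gamma+1$.
On the other hand, some edge from $C\setminus B$ to $B$ has flow exponent less than $\gamma+\varphi$.
This contradicts Lemma~\ref{balance} for $H$.

Thus $\rho_H=\rho_C+\gamma$ on $C$, with $\gamma=\rho_H(c)\ge0$.
If $\gamma>0$, then some state outside $C$ has $\rho_H=0$.
Its restart edge enters $C$ with flow exponent $\lambda$, whereas all edges leaving $C$ have flow exponent at least $1+1/N$.
This again contradicts Lemma~\ref{balance}.
So $\gamma=0$, and the edges of $G$ with source in $C$ have the same flows in $H$ as in $C$.
The claim follows.

Corollary~\ref{char} now decides almost-sure and positive winning.
By Lemma~\ref{delay} and \eqref{hit}, limit-sure winning holds if and only if no forest of minimum exponent with root set $R$ leads $s_0$ to an odd persistent set.
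This is immediate to check if $s_0\in R$.
Otherwise, as in~\cite{Brice}, redirect to $s_0$ all edges that enter even persistent sets from outside $R$.
A selection of edges is acyclic after this change exactly when it was a forest leading $s_0$ to an odd persistent set.
So it suffices to compare the minimum costs of forests before and after the change.
\end{proof}

\subsection{Lower Bounds}\label{lower}

For NP-hardness, we repeat the 3-SAT gadget of~\cite{ACSS} forever.

\begin{proposition}\label{hard}
In each of the three modes, the existence of a winning $2n$-tame schedule is NP-hard.
\end{proposition}

\begin{proof}
Take a 3-CNF formula with $\ell$ clauses.
From $s_0$, a clause is chosen uniformly and its literals are visited in order.
At each literal, the controller observes only the variable and plays a truth value.
If the literal becomes true, the play returns to $s_0$.
If all three become false, it returns to $s_0$ through a state $\bot$.
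This state has priority $1$, and all others have priority $2$.

A satisfying assignment gives a constant schedule, supported on the assigned values, that never visits $\bot$.
Suppose instead that the formula is unsatisfiable.
In a $2n$-tame schedule, each variable has a truth value whose weight is eventually $1$, and whose probability is then at least $1/2$.
These values falsify some clause.
Every late round therefore visits $\bot$ with conditional probability at least $1/(8\ell)$.
Hence $\PP_{s_0,k}(\Par)=0$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Lemma~\ref{ranks} gives the rank schedule, and Lemma~\ref{verify} checks it in polynomial time.
Since rank schedules are tame, the problems are in NP.
Hardness is Proposition~\ref{hard}.
\end{proof}

We now show that the degree of tameness cannot be made sublinear.

\begin{proof}[Proof sketch of Theorem~\ref{undec}]
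The controller sends a letter to a probabilistic automaton by repeating an action a prime number of times.
Each letter is sent at a rate close to $1/t$, and slow changes of this rate switch it on and off.
Since the primes are large and distinct, every nontrivial ratio of monomials of low degree has a trend that hides these changes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{undec}]
We reduce from Theorem~\ref{valueone}.
Take a probabilistic automaton with alphabet $\Gamma$, and let $I=\Gamma\sqcup\{\#,\square\}$.
Let $(K_i)_{i\in I}$ be the $|I|$ consecutive primes starting from a prime $K$, to be chosen below.

\emph{The POMDP.}
It is blind, and its actions are the symbols in $I$ and one idle action.
Time is divided into rounds of length $\max_iK_i$.
A round \emph{emits} $i$ if its first $K_i$ actions all equal $i$.
An emitted symbol is \emph{executed} at the end of the round, unless it equals the previously emitted symbol.
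Executing a letter of $\Gamma$ advances the automaton, and executing $\square$ does nothing.
Executing $\#$ performs a test: the play visits priority $2$ if the automaton is in an accepting state and priority $1$ otherwise, and the automaton is reset.
At all other times the priority is $3$.

A state stores the state of the automaton, the previous symbol, the position in the round, the symbol that the round may still emit, and the priority.
By Bertrand's postulate, $\max_iK_i\le2^{|I|}K$.
So $n\le cK$ for a constant $c$ that depends only on the automaton.
Since $D$ is computable and $D(n)=o(n)$, we can find $K$ with $D(n)<K$.

Under any policy, the action sequence is independent of the random choices of the automaton, and it determines the executed sequence.

\emph{Value less than $1$.}
Let $v<1$ be the value, and condition on the action sequence.
If there are finitely many tests, the play loses.
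Otherwise the tests are independent and each fails with probability at least $1-v$, so the play loses almost surely.
This is case (b).

\emph{Value $1$: the schedule.}
Choose words $w_1,w_2,\ldots$ such that $w_j$ is accepted with probability at least $1-2^{-j}$.
Let $c_1c_2\cdots$ be the word $w_1\#w_2\#\cdots$ with $\square$ inserted between consecutive letters, so that $c_j\ne c_{j+1}$.
Let $J_j$ be the middle third of the interval $[j^2,(j+1)^2)$, and put
\[
O_i=\{0\}\cup\bigcup_{j:\,c_j=i}J_j,
\qquad
\eta=\Bigl(2|I|\prod_{i\in I}K_i\Bigr)^{-1}.
\]
Give the idle action weight $1$, and give action $i$ the weight
\[
x_t(i)=\Bigl(\frac{b_i(t)}{t}\Bigr)^{1/K_i},
\qquad\text{where }\ b_i(t)=\exp\bigl(-\eta\operatorname{dist}(\log t,O_i)\bigr).
\]

\emph{Tameness.}
The idle weight does not affect any monomial, so let $m\in\mathbb{Z}^I$ be nonzero with $|m_i|\le D(n)<K$ for all $i$.
Then $\mu=\sum_im_i/K_i$ is nonzero, since otherwise each $K_i$ would divide $m_i$.
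Hence $|\mu|\ge1/\prod_iK_i>\eta|I|$.
As a function of $\log t$, the quantity $\log x_t^m$ is the sum of a linear function of slope $-\mu$ and an $\eta|I|$-Lipschitz function.
It is therefore monotone, and the schedule is $D(n)$-tame.

\emph{Winning.}
Fix any starting time.
Different rounds emit independently, and a round starting at time $t$ emits $i$ with probability $\asymp b_i(t)/t$.
Let \emph{phase $j$} consist of the rounds whose starting time satisfies $j^2\le\log t<(j+1)^2$.

During phase $j$, we have $\operatorname{dist}(\log t,O_i)\ge j/3$ for every $i\ne c_j$.
The expected number of emissions other than $c_j$ in this phase is thus $O(j\,e^{-\eta j/3})$.
Also, $b_{c_j}(t)=1$ when $\log t\in J_j$.
So the probability that phase $j$ never emits $c_j$ is $e^{-\Omega(j)}$.
Both bounds are summable in $j$.

Almost surely, then, every late phase $j$ emits $c_j$ at least once and emits nothing else.
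The executed sequence therefore shares a suffix with $c_1c_2\cdots$.
Conditionally on such an action sequence, there are infinitely many tests and their failure probabilities are summable.
The play wins almost surely, which is case (a).
\end{proof}

\subsection{Extensions}\label{ext}

We first locate the problem of~\cite{ACSS} within ours.

\begin{remark}\label{reach}
Suppose that the only state of even priority is an absorbing target.
By Lemma~\ref{delay}, a limit-sure winning $2n$-tame schedule yields memoryless policies whose reachability probabilities tend to $1$.
Conversely, take a rank policy witness from~\cite{ACSS}, and multiply its ranks by a positive rational so small that all flows are divergent.
The persistent sets are then the bottom strongly connected components of $G$, and Lemma~\ref{delay} gives delayed value $1$.
So the two problems coincide for reachability, while Example~\ref{ex} separates them for parity.
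\end{remark}

\begin{remark}
The upper bound in Theorem~\ref{main} holds for every objective given by a polynomial-time test on $\Inf$.
It also holds if the controller has, besides its clock, a number of memory states given in unary.
As in~\cite{ACSS}, one guesses the memory update function and works in the product POMDP.
\end{remark}

The next result settles the quantitative problem.

\begin{corollary}
The maximum delayed value over $2n$-tame schedules exists, is attained by a tame schedule, and is a computable algebraic number.
\end{corollary}

\begin{proof}
By Lemma~\ref{ranks}, the finitely many profiles can be enumerated.
Fix one, with summable set $L\subseteq\M_n$.
It determines the rational function $h$ in \eqref{hit}.
Let $V$ be the set of reals $v$ such that, for every $\eta>0$, there is a weight vector $x$ with the support of the profile that satisfies the following:
\begin{itemize}
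\item each $x^m$, for $m\in\M_n$, has the relation to $1$ prescribed by the profile;
\item $x^m\le\eta\,x^{m'}$ for all $m\in L$ and $m'\in\M_n\setminus L$;
\item $|h(x,s_0)-v|\le\eta$.
\end{itemize}
This set is closed, contained in $[0,1]$, and computable by quantifier elimination over the reals.
By (T2) and Lemma~\ref{delay}, it contains the delayed value of every schedule with this profile.

Conversely, let $v\in V$.
We can choose $x=x(\eta)$ to be a semialgebraic function of $\eta$.
Near $0$, all ratios of its monomials are then monotone, and $x(\eta)\asymp\eta^r$ coordinatewise for some rational vector $r$~\cite[Chapter~3]{BPR}.
Let $\beta=\max_{m'\in\M_n\setminus L}\langle r,m'\rangle$, which is nonnegative.
The second condition gives $\langle r,m\rangle\ge\beta+1$ for $m\in L$.
With $\kappa=1/(\beta+1/2)$, the schedule $x_t=x(t^{-\kappa})$ is therefore tame and has the given profile.
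By Lemma~\ref{delay}, its delayed value is $v$.
The required number is the largest element of the union of the sets $V$.
\end{proof}

A schedule has a constant support.
Allowing the support to change finitely often raises the complexity but preserves decidability.

\begin{corollary}
Consider the policies that follow an arbitrary finite sequence of memoryless decision rules and then a tame schedule.
Almost-sure parity under these policies is PSPACE-complete.
\end{corollary}

\begin{proof}
Guess the supports of the initial rules one at a time, storing only the set of states that have positive probability.
Then guess ranks, and check that all persistent sets reachable from this set are even.
This is correct by Corollary~\ref{char} and Lemma~\ref{ranks}, and it uses polynomial space by Lemma~\ref{verify}.

For hardness, we reduce from nonemptiness of an intersection of deterministic finite automata~\cite{Kozen}.
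A blind POMDP first picks one automaton at random, and the actions are then fed to it as letters.
An extra action $\#$ leads to an absorbing state of even priority if the automaton accepts, and to one of odd priority otherwise.
All other states have odd priority.
A word accepted by all the automata, followed by $\#$, wins.
Conversely, an almost-sure winning policy plays some word followed by its first $\#$ with positive probability, and every automaton must accept this word.
\end{proof}

Finally, for positive winning, nothing is gained by adapting the schedule to the history.

\begin{corollary}
Fix a support, and let $x_t$ be an arbitrary function of the observable history up to time $t$.
Suppose that, with positive probability, the realized sequence $(x_t)$ is $2n$-tame and $\Par$ holds.
Then some rank schedule is positive winning.
\end{corollary}

\begin{proof}
The weights and flows at time $t$ are $\F_t$-measurable, so \eqref{step} and Theorem~\ref{levy} still apply.
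Almost every play is therefore regular for its own realized schedule.
Pick such a play that satisfies $\Par$ and has a $2n$-tame schedule.
By Lemma~\ref{necessary}, this schedule has a reachable even persistent set.
Now apply Corollary~\ref{char} and Lemma~\ref{ranks} to it as a fixed schedule.
\end{proof}

\section{Conclusion and Future Work}

Letting the parameter of a rank policy decrease during the play gives policies that win where finite memory cannot, while their synthesis remains in NP.
Powers of $1/t$ suffice among all schedules that are tame up to degree $2n$, and no computable sublinear degree gives decidability.

We leave three questions open.
Is almost-sure winning decidable when the tame schedule may depend on the history?
Is it decidable for annealed policies with finite memory when no bound on the memory is given?
What is the exact complexity of the quantitative problem?

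\end{document}
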